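# Decentralized Video Streaming over Interfering Wireless Channels: A Sharp Degree Threshold at Unstable Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much video clients must know about one another in order to share a wireless band nearly optimally. Each of $N$ identical clients chooses a resolution and a continuously adjustable power in every slot, and its packet arrives with a probability determined by its signal to interference and noise ratio. The objective is a long-run average of Quality of Experience costs and energy. We assume that the model is regular: at the market-clearing price, the single-client problem has a unique, nonrandomized, nondegenerate and ergodic solution. Let $\rho$ be the spectral radius of the linearized population dynamics under this solution. We study the case where $\rho>1$ and the leading eigenvalues are simple, which occurs already with four buffer levels.

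We prove a lower bound on the loss that holds for every pattern of communication delays and every policy, with no limit on message size, memory, or signaling through the interference. It yields a sharp threshold. Suppose each client can listen to $k$ fixed peers, with one hop per slot. If $k>\rho^2$, the smallest loss per client, over all such networks and all policies, is $\Theta(N^{-1+2\log\rho/\log k})$. If $k\le\rho^2$, it is at least of order $1/\log^3N$. We also determine the loss caused by delayed announcements of the access point, up to nearly the critical delay, and, up to a factor $\log^2N$, the loss in planar networks of at least logarithmic degree.

**Index Terms**—Video Streaming, Power Control, Decentralized Stochastic Control, Information Structures, Mean-Field Teams.

## I. Introduction

A client that streams video over a wireless link must keep adapting its resolution and power to the level of its playback buffer. Singh and Kumar [1] showed that when clients use orthogonal channels and share only an average power budget, this can be done with no coordination at all. One price is announced, each client solves its own Markov decision process (MDP), and the result is exactly optimal.

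When the clients share a band, three things change:

i) the power of each client lowers the delivery probabilities of all the others;

ii) clients that lose packets raise their power to avert an outage, which creates more interference;

iii) this disturbance reaches everyone at once, whereas news of it travels one hop at a time.

In control terms, this is a team problem with coupled nonlinear dynamics and a nonclassical information structure. The question raised by [1] is when decentralization is free. Here we ask what it costs when it is not free, and how that cost depends on who can hear whom.

We consider identical clients with continuous power levels, under the regularity assumption of Section IV. The price decomposition of [1] still identifies an optimal operating point, with cost $J^\star$ per client. The *loss* of a policy is its excess over $J^\star$. If every client uses the power prescribed for its buffer level, small fluctuations of the population evolve according to a matrix of spectral radius $\rho$. When $\rho<1$, the loss is $O(1/N)$ without communication. Optimality does not imply $\rho<1$, however, and $\rho$ can be arbitrarily large.

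Our results concern regular models in which $\rho>1$ and the eigenvalues of modulus $\rho$ are simple. A centralized controller then still loses only $O(1/N)$. Suppose instead that client $n$ learns the observations of client $i$ after $d(i,n)$ slots, and define

$$F(t)=\frac1N\sum_{n=1}^N\ \sum_{i:\,d(i,n)\le t}\rho^{-2d(i,n)}. \tag{1}$$

An observation that is $j$ slots old shows a growing fluctuation at $\rho^{-j}$ times its present size, so it is worth $\rho^{-2j}$ fresh observations. Thus $F$ is the effective number of observations available to an average client. Theorem 1 shows that for every policy and every $H\ge0$,

$$\text{loss}+\frac1N\ \ge\ c\,\min\Big\{\frac{\rho^{2H}}{N},\ \Big(\sum_{t=0}^H\sqrt{F(t)}\Big)^{-2}\Big\}. \tag{2}$$

We then construct policies that match this bound in three settings.

1. *Bounded degree.* If each client listens to at most $k$ others, a polynomially small loss is achievable if and only if $k>\rho^2$. The best possible loss is then $\Theta(N^{-1+2\log\rho/\log k})$.
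2. *Delayed announcements.* If the access point (AP) relays everything with delay $d$, the loss plus $1/N$ is $\Theta(\rho^{2d}/N)$, as long as $\rho^{2d}$ is at most a small multiple of $N/\log^3N$.
3. *Planar networks.* With about $D\ge C\log N$ neighbors per client and quadratic growth of neighborhoods, the loss plus $1/N$ lies between constant multiples of $1/(D\log^2N)$ and $1/D$. Relaying therefore gains at most a factor $\log^2N$.

The lower bound is the main contribution. Its proof introduces an outside observer who polls a few clients at random. The observer sees enough to reconstruct the total correction applied by the population, but too little to learn the noise that this correction would have to cancel.

Section II reviews earlier work and Section III sets up the model. Section IV derives the operating point. Section V proves the lower bound, and Section VI constructs the policies. Section VII combines them, Section VIII gives unstable examples, and Section IX concludes.

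## II. Previous Works

The buffer model and the costs below are those of [1], where clients evolve independently once their actions are chosen. The same independence underlies recent work on weakly coupled MDPs, which obtains gaps of $O(1/\sqrt N)$ for heterogeneous arms [2] and $O(1/N)$ under further conditions [3], using a central scheduler.

Mean-field models of power control go back to Huang, Caines and Malhamé [4]. On a fixed horizon, fully decentralized policies lose $O(1/\sqrt N)$ for mean-field coupled Markov chains [5]. Jackson and Lacker [6] obtain $O(1/N)$ for convex costs and uncoupled dynamics, and note that coupled dynamics lie outside their method. Average-cost mean-field control is studied by Bäuerle [7] and by Bayraktar and Kara [8]. The near-optimal policies of [8] observe the empirical distribution, and the analysis restricts the Lipschitz constant of the dynamics. Guarantees for local policies on networks, such as [9], rely on local interactions and decay of correlations. None of these results bounds the loss of a given communication network from below.

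Decentralized problems are tractable when information travels at least as fast as the influence of the actions [10], [11]. That fails here. Nonlinear signaling can then be beneficial [12], so a converse must cover all policies. For Witsenhausen's two-controller problem, constant-factor bounds of this kind are in [13]. Trade-offs between connectivity and latency for linear controllers are studied in [14].

The condition $k\rho^{-2}>1$ has the form of the Kesten–Stigum condition for reconstruction on trees [15], [16], which suggests the weights in (1). The factor $\rho^{2d}$ is familiar from minimum variance control with delay [17]. Among our tools, the change of variables in Section IV is standard for spread-spectrum systems [18], and the polling estimator is that of Horvitz and Thompson [19]. The virtual buffers resemble the simulated arms of [20], and the cyclic controller of Theorem 3 is a form of periodic compensation [21].

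## III. System Description

There are $N\ge2$ clients, and time is slotted. Client $n$ has $\ell_n(t)\in\{0,\dots,B\}$ slots of video in its buffer, with $\ell_n(0)=0$. A packet plays for $T\le B$ slots. From level $\ell$ the buffer moves to $\ell^-=\max(\ell-1,0)$ if no packet is delivered. After a delivery it moves to $\ell^+$, where $\ell^+=\ell^-+T$ if $\ell\le B-T+1$. At higher levels the buffer is *full*, and $\ell^+=\ell^-$.

The action $u_n(t)=(r_n(t),e_n(t))$ consists of a resolution $r\in\{1,\dots,R\}$ and a power $e\in[0,\bar e]$. With noise power $\nu>0$, the interference and the signal to interference and noise ratio (SINR) of client $n$ are

$$I(t)=\frac1N\sum_ne_n(t),\qquad \gamma_n(t)=\frac{e_n(t)}{\nu+I(t)}.$$

Let $Y_n(t)\in\{0,1\}$ indicate a delivery. Given the past and the current actions, these *outcomes* are independent, and $Y_n(t)$ has mean $p(u_n(t),I(t))$, where

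$$p((r,e),I)=p_r\Big(\frac e{\nu+I}\Big).$$

Each $p_r$ is nondecreasing and twice continuously differentiable on $[0,\bar e/\nu]$, with $p_r(0)=0$. We assume that one outcome carries a bounded amount of information about the interference. That is, the Kullback–Leibler divergence between the Bernoulli laws satisfies

$$\mathrm{KL}\big(p(u,I)\,\|\,p(u,I')\big)\le C(I-I')^2 \tag{3}$$

for all $u$ and all $I,I'\in[0,\bar e]$. This holds, for example, if $p_r<1$ and $\gamma p_r'(\gamma)\le Cp_r(\gamma)$.

*Quality of Experience (QoE).* A client pays $1$ per slot of outage, $\lambda_o\ge0$ per outage period, and $\lambda_r\ge0$ per delivered packet of resolution $r$. Its expected QoE cost in a slot is

$$c(\ell,r,\gamma)=\mathbb 1(\ell=0)+p_r(\gamma)\lambda_r+(1-p_r(\gamma))\lambda_o\mathbb 1(\ell=1).$$

Energy costs $\lambda_e>0$ per unit. The cost of a policy is

$$J=\limsup_{M\to\infty}\frac1{MN}\sum_{t<M}\sum_n\mathbb E\big[c(\ell_n(t),r_n(t),\gamma_n(t))+\lambda_ee_n(t)\big].$$

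**Definition 1 (Information structure).** An information structure is a function $d(i,n)\in\{0,1,\dots,\infty\}$ that satisfies $d(n,n)=0$ and the triangle inequality. A policy chooses $u_n(t)$ as an arbitrary measurable function of a random seed shared by all clients and of the outcomes $Y_i(s)$ with $s<t-d(i,n)$. The function may depend on $n$ and $t$.

By the triangle inequality, client $n$ can compute at time $t$ everything that client $i$ knew or did at time $t-d(i,n)$. If $d$ is the hop distance in a directed graph, the definition therefore covers every protocol that sends messages of any size along the edges, at one hop per slot. The *centralized* structure has $d\equiv0$. The *silent* structure has $d(i,n)=\infty$ for $i\ne n$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on the single-client model, and never on $N$, the information structure or the policy. We write $\operatorname{avg}_n$ for $\frac1N\sum_n$.

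## IV. The Price-Based Solution and Its Stability

### A. The optimal operating point

Let $\Gamma=\operatorname{avg}_n\gamma_n=I/(\nu+I)$. The energy cost per client is

$$\lambda_eI=\phi(\Gamma),\qquad \phi(\Gamma)=\frac{\lambda_e\nu\Gamma}{1-\Gamma},$$

and $\phi$ is strongly convex. If clients could choose their SINRs directly, they would be coupled only through $\phi$, and a price on SINR would decouple them as in [1].

Define $\operatorname{dist}((r,y),(r',y'))$ to be $|y-y'|$ if $r=r'$, and $y+y'$ otherwise. We use it both for powers and for SINRs.

**Definition 2 (Regular model).** The model is regular if there are a price $\tau>0$, a number $g$, a function $h$ on buffer levels, and choices $(r^\star_\ell,\gamma^\star_\ell)$ with the following properties.

(R1) The Bellman residual

$$\Delta(\ell,r,\gamma)=c(\ell,r,\gamma)+\tau\gamma+p_r(\gamma)h(\ell^+)+(1-p_r(\gamma))h(\ell^-)-h(\ell)-g$$

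vanishes at $(r^\star_\ell,\gamma^\star_\ell)$. It is at least $c\operatorname{dist}((r,\gamma),(r^\star_\ell,\gamma^\star_\ell))^2$ for all $r$ and all $\gamma\in[0,\bar e/\nu]$.

(R2) Under these choices the buffer has a single recurrent class, which is aperiodic. Call its stationary law $\mu$.

(R3) The load $\Gamma^\star=\sum_\ell\mu_\ell\gamma^\star_\ell$ is less than $1$, and $\tau=\phi'(\Gamma^\star)$. With $I^\star=\nu\Gamma^\star/(1-\Gamma^\star)$, the powers $e^\star_\ell=(\nu+I^\star)\gamma_\ell^\star$ are less than $\bar e$.

These conditions involve only a single-client MDP. They exclude models in which clearing the market requires randomization. *We assume regularity from now on.*

Put $u^\star_\ell=(r^\star_\ell,e^\star_\ell)$, $p^\star_\ell=p(u^\star_\ell,I^\star)$ and $J^\star=g+\phi(\Gamma^\star)-\tau\Gamma^\star$. Note that $\langle e^\star,\mu\rangle=I^\star$. The loss of a policy is $L=J-J^\star$, and $L_N(d)$ is its infimum over the policies for the structure $d$.

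Let $m(t)$ be the empirical distribution of the buffer levels, and let

$$z(t)=m(t)-\mu,\qquad x(t)=I(t)-I^\star,\qquad v(t)=\operatorname{avg}_n\operatorname{dist}\big(u_n(t),u^\star_{\ell_n(t)}\big)^2 .$$

With $\mathbf 1_\ell$ the unit vector of level $\ell$, define $j_\ell=\mathbf 1_{\ell^+}-\mathbf 1_{\ell^-}$ and

$$\Psi(m,I)=\sum_\ell m_\ell\big[\mathbf 1_{\ell^-}+p(u^\star_\ell,I)\,j_\ell\big].$$

The departure of client $n$ from $u^\star$ enters the dynamics through

$$\tilde e_n(t)=e_n(t)-e^\star_{\ell_n(t)},\qquad f_n(t,I)=\big[p(u_n(t),I)-p(u^\star_{\ell_n(t)},I)\big]j_{\ell_n(t)}.$$

Each of $|\tilde e_n|$, $|f_n|$ and $|\partial_If_n|$ is at most $C\operatorname{dist}(u_n,u^\star_{\ell_n})$. The exact dynamics are

$$\begin{aligned}I(t)&=\langle e^\star,m(t)\rangle+\operatorname{avg}_n\tilde e_n(t),\\ m(t+1)&=\Psi(m(t),I(t))+\operatorname{avg}_nf_n(t,I(t))+W(t+1)/\sqrt N,\end{aligned} \tag{4}$$

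where

$$W(t+1)=N^{-1/2}\sum_n\big[Y_n(t)-p(u_n(t),I(t))\big]j_{\ell_n(t)}.$$

Given the past, $W(t+1)$ is centered, and Hoeffding's inequality gives it uniformly sub-Gaussian tails.

Let $Z$ be the $B$-dimensional space of vectors whose entries sum to zero, and let $P=\Psi(\cdot,I^\star)$. By (R2), $P$ has spectral radius less than $1$ on $Z$.

**Lemma 1.** *Under any policy, the expected cost per client in slot $t$ equals*

$$J^\star+\mathbb E\big[\operatorname{avg}_n\Delta(\ell_n,r_n,\gamma_n)+\phi(\Gamma)-\phi(\Gamma^\star)-\tau(\Gamma-\Gamma^\star)\big]+\mathbb E\langle h,m(t)-m(t+1)\rangle. \tag{5}$$

*Consequently $L\ge0$, and*

$$\limsup_{M\to\infty}\frac1M\sum_{t<M}\mathbb E\big[v(t)+x(t)^2+|z(t)|^2\big]\le C\Big(L+\frac1N\Big). \tag{6}$$

*Proof.* Averaging the definition of $\Delta$ over the clients and using $\lambda_eI=\phi(\Gamma)$ gives (5). Its last term telescopes over time.

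The distance between two actions in power units is at most $C$ times their distance in SINR units, plus $C|x|$. By (R1) and strong convexity, the bracket in (5) is therefore at least $c(v+x^2)$. This bounds the first two terms of (6).

By (4),

$$z(t+1)=Pz(t)+O\big(\sqrt{v(t)}+|x(t)|\big)+W(t+1)/\sqrt N.$$

The powers of $P$ decay geometrically on $Z$, which bounds the third term. ∎

### B. Stability

Put $\kappa_\ell=\gamma^\star_\ell\,p_{r^\star_\ell}'(\gamma^\star_\ell)/(\nu+I^\star)$ and

$$\beta=\partial_I\Psi(\mu,I^\star)=-\sum_\ell\mu_\ell\kappa_\ell j_\ell.$$

When all clients follow $u^\star$, the linearization of (4) is the map on $Z$ given by

$$Az=Pz+\beta\langle e^\star,z\rangle .$$

Let $\rho$ be its spectral radius.

**Definition 3 (Unstable model).** A regular model is *unstable* if $\rho>1$ and the eigenvalues of $A$ of modulus $\rho$ are simple.

In an unstable model, $\|A^j\|\le C\rho^j$.

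**Lemma 2.** *Let $\omega\ne0$ be a complex linear functional on $Z$ with $\omega A=\lambda\omega$ and $|\lambda|\ge1$. Then $\omega(\beta)\neq0$, and*

$$s_\omega^2:=\sum_\ell\mu_\ell\,p^\star_\ell(1-p^\star_\ell)\,|\omega(j_\ell)|^2>0 .$$

*Proof.* If $\omega(\beta)=0$, then $\omega P=\lambda\omega$, contrary to (R2). Hence some level has $\mu_\ell\kappa_\ell\,\omega(j_\ell)\ne0$. At that level $\gamma^\star_\ell$ is an interior point at which $p_{r^\star_\ell}$ has positive slope, so $0<p^\star_\ell<1$. ∎

In particular, an unstable model has $\langle\kappa,\mu\rangle>0$ and $0<I^\star<\bar e$.

## V. A Lower Bound for Every Information Structure

**Theorem 1.** *For every regular unstable model there is $c>0$ such that, for all $N$, all information structures $d$ and all integers $H\ge0$,*

$$L_N(d)+\frac1N\ \ge\ c\,\min\Big\{\frac{\rho^{2H}}{N},\ \Big(\sum_{t=0}^H\sqrt{F(t)}\Big)^{-2}\Big\},$$

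*where $F$ is defined in (1).*

The proof occupies the rest of this section.

### A. Reduction to a window

Put $\sigma_t=\rho^t/\sqrt N$. This is the size that a typical fluctuation reaches after $t$ slots. For a policy with loss $L$, put $\delta=C_0(L+1/N)$, where $C_0\ge1$ is at least twice the constant in (6).

Suppose the theorem is false. Then there is a sequence of choices of $N$, $d$, $H$ and a policy, together with numbers $\varepsilon\to0$, such that

$$\delta\le\varepsilon\sigma_H^2,\qquad \sum_{t=0}^H\sqrt{\delta F(t)}\le\varepsilon . \tag{7}$$

All limits below are taken along this sequence.

Replace $H$ by the least integer for which the first inequality holds. This preserves the second. Since $\delta\ge\sigma_0^2$, we have $H\ge1$ and $\sigma_H^2\le\rho^2\delta/\varepsilon$. Since $F\ge1$, it follows that

$$(H+1)\sqrt\delta\le\varepsilon,\qquad \sigma_H^2\le\rho^2\varepsilon. \tag{8}$$

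Choose a slot uniformly at random from a long initial interval, and call it time $0$. By (6), if the interval is long enough,

$$\mathbb E\big[v(t)+x(t)^2+|z(t)|^2\big]\le\delta\qquad(0\le t\le H). \tag{9}$$

Let $\mathcal H$ consist of the chosen slot, the seed and all earlier outcomes. Put

$$\mathcal K(n,t)=\{(i,s):0\le s<t-d(i,n)\}.$$

Then $\ell_n(t)$ and $u_n(t)$ are functions of $\mathcal H$ and of the outcomes indexed by $\mathcal K(n,t)$. By the triangle inequality,

$$(i,s)\in\mathcal K(n,t)\quad\Longrightarrow\quad\mathcal K(i,s)\subseteq\mathcal K(n,t). \tag{10}$$

### B. The observer

The observer knows $\mathcal H$ and has no effect on the system. It polls each pair $(n,t)$ with $0\le t<H$, independently of everything else, with probability

$$\pi_t=\rho^{-2t}\sqrt{\delta/F(t)}\le1 .$$

Let $\mathcal K$ be the union of the sets $\mathcal K(n,t)$ over the polled pairs. The observer is shown the outcomes indexed by $\mathcal K$. It can therefore compute the level and the action of every polled pair.

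The observer is shown little, in the following sense. Summing a geometric series gives

$$\sum_{(i,s)\in\mathcal K(n,t)}\sigma_s^2\le C\sigma_t^2\sum_{i:\,d(i,n)\le t}\rho^{-2d(i,n)}.$$

Hence, by (7),

$$\mathbb E\sum_{(i,s)\in\mathcal K}\sigma_s^2\le C\sum_{t<H}\pi_t\,\rho^{2t}F(t)\le C\varepsilon. \tag{11}$$

The observer estimates an average over the clients in slot $t$ by

$$\widehat{\operatorname{avg}}_n=\frac1{N\pi_t}\sum_{n\text{ polled at }t}.$$

It runs a noiseless copy of (4) with these estimates, starting from $m^\circ(0)=m(0)$:

$$\begin{aligned}\tilde I(t)&=\langle e^\star,m^\circ(t)\rangle+\widehat{\operatorname{avg}}_n\,\tilde e_n(t),\\ m^\circ(t+1)&=\Psi(m^\circ(t),I^\circ(t))+\widehat{\operatorname{avg}}_n\,f_n(t,I^\circ(t)).\end{aligned}$$

Here $I^\circ(t)$ is the point of $[0,\bar e]$ nearest to $\tilde I(t)$. The entries of $m^\circ(t)$ may be negative, but they sum to one.

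The first lemma says that this copy differs from the true system essentially by the uncorrected noise

$$\zeta^W(t)=N^{-1/2}\sum_{s=1}^tA^{t-s}W(s).$$

**Lemma 3.** *Let $\zeta=m-m^\circ$. Then $|\zeta(H)-\zeta^W(H)|/\sigma_H\to0$ in probability. Moreover, $\max_{t<H}|I(t)-I^\circ(t)|/\sigma_t$ is bounded in probability.*

*Proof.* Let $\eta(t)=(\eta_e(t),\eta_f(t))$ be the estimated minus the true average of $(\tilde e_n(t),f_n(t,I(t)))$, and let $\eta(H)=0$. Given the whole trajectory of the system, these errors are centered and independent across $t$. Their conditional second moments are at most $Cv(t)/(N\pi_t)$. By (9) and (7),

$$\sum_{t<H}\frac{\mathbb E|\eta(t)|^2}{\sigma_t^2}\le C\sum_{t<H}\frac{\delta}{\pi_t\rho^{2t}}\le C\varepsilon. \tag{12}$$

Put

$$\chi(t)=|\zeta(t)|+|\eta(t)|,\qquad \alpha(t)=|z(t)|+|x(t)|+\widehat{\operatorname{avg}}_n\operatorname{dist}\big(u_n(t),u^\star_{\ell_n(t)}\big).$$

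By (9) and (8), $\mathbb E\sum_{t<H}\alpha(t)\le3H\sqrt\delta\le3\varepsilon$.

*The error recursion.* We have $I-\tilde I=\langle e^\star,\zeta\rangle-\eta_e$. Since $I\in[0,\bar e]$, both $|I-I^\circ|$ and $|I^\circ-\tilde I|$ are at most $|I-\tilde I|\le C\chi$. Also $I^\circ=\tilde I$ unless $|\tilde I-I^\star|\ge c$, so $|I^\circ-\tilde I|\le C(\alpha+\chi)\chi$.

The map $\Psi$ is linear in $m$ and twice continuously differentiable in $I$. Therefore

$$\Psi(m,I)-\Psi(m^\circ,I^\circ)=P\zeta+\beta(I-I^\circ)+O\big((\alpha+\chi)\chi\big).$$

Replacing $I$ by $I^\circ$ in $\widehat{\operatorname{avg}}_nf_n$ changes it by $O(\alpha\chi)$. Subtracting the two recursions gives

$$\zeta(t+1)=A\zeta(t)+W(t+1)/\sqrt N-\eta'(t)+E(t), \tag{13}$$

where $\eta'=\beta\eta_e+\eta_f$ and $|E(t)|\le C(\alpha(t)+\chi(t))\chi(t)$. Thus $\zeta=\zeta^W-\zeta^\eta+\zeta^E$, where

$$\zeta^\eta(t)=\sum_{s<t}A^{t-1-s}\eta'(s),\qquad \zeta^E(t)=\sum_{s<t}A^{t-1-s}E(s).$$

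*The noise term.* We have $\max_t|\zeta^W(t)|/\sigma_t\le C\sum_{s\ge1}\rho^{-s}|W(s)|$, which has bounded mean.

*The polling term.* Write $A^j=\sum_{|\lambda|=\rho}\lambda^j\Pi_\lambda+O(\theta^j)$, with spectral projections $\Pi_\lambda$ and $\theta<\rho$. The contribution of $\lambda$ to $\zeta^\eta(t)/\sigma_t$ has norm

$$\rho^{-1}\Big|\sum_{s<t}(\rho/\lambda)^s\,\Pi_\lambda\eta'(s)/\sigma_s\Big|.$$

Given the trajectory, this sum is a martingale in $t$. The $O(\theta^j)$ terms contribute at most $C\max_s|\eta(s)|/\sigma_s$. Doob's inequality and (12) now give $\mathbb E\max_t|\zeta^\eta(t)|^2/\sigma_t^2\le C\varepsilon$.

*The remainder.* By these estimates and (12), the random variable

$$K_0=1+\max_{t\le H}\frac{|\zeta^W(t)|+|\zeta^\eta(t)|+|\eta(t)|}{\sigma_t}$$

is bounded in probability. If $\chi(s)\le K_0\sigma_s$ for all $s<t$, then

$$\frac{|\zeta^E(t)|}{\sigma_t}\le CK_0\Big(\sum_{s<H}\alpha(s)+K_0\sigma_H\Big).$$

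The right side does not depend on $t$, and by (8) it tends to zero in probability. When it is at most $1$, we obtain $\chi(t)\le K_0\sigma_t$, so both bounds hold up to time $H$ by induction. This proves the two claims. ∎

The second lemma says that the observer could almost have generated its data by itself. Let $\mathbb P$ be the joint law of $\mathcal H$, the polls and the outcomes in the window. Define another law $\tilde{\mathbb P}$ by making one change. For $(i,s)\in\mathcal K$ with $s\ge1$, draw $Y_i(s)$ with mean $p(u_i(s),I^\circ(s))$ in place of $p(u_i(s),I(s))$. This is well defined, because $I^\circ(s)$ involves only outcomes before slot $s$.

**Lemma 4.** *The total variation distance between $\mathbb P$ and $\tilde{\mathbb P}$ tends to zero.*

*Proof.* Fix $K$. Let $\mathbb P_K$ be the law in which the change is made only in those slots $s$ where $|I(s)-I^\circ(s)|\le K\sigma_s$. The chain rule for divergence, (3) and (11) give

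$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_K)\le CK^2\,\mathbb E\sum_{(i,s)\in\mathcal K}\sigma_s^2\le CK^2\varepsilon .$$

Let $G_K$ be the event that $|I(s)-I^\circ(s)|\le K\sigma_s$ for all $s<H$. The laws $\mathbb P_K$ and $\tilde{\mathbb P}$ agree on $G_K$, so their distance is at most $\mathbb P_K(G_K^c)$. By Pinsker's inequality,

$$\|\mathbb P-\tilde{\mathbb P}\|_{\rm TV}\le\mathbb P(G_K^c)+2\|\mathbb P-\mathbb P_K\|_{\rm TV}\le\mathbb P(G_K^c)+CK\sqrt\varepsilon .$$

Let $\varepsilon\to0$ and then $K\to\infty$, using Lemma 3. ∎

### C. The contradiction

*Proof of Theorem 1.* Choose $\omega\ne0$ with $\omega A=\lambda\omega$ and $|\lambda|=\rho$. Put

$$\xi=\sum_{s=1}^H\lambda^{-s}\omega(W(s)),\qquad \xi^\circ=-\sqrt N\,\lambda^{-H}\omega\big(m^\circ(H)-\mu\big).$$

Then $\xi=\sqrt N\lambda^{-H}\omega(\zeta^W(H))$. By (7) and (9), $|z(H)|/\sigma_H\to0$ in probability. Since $z(H)=\zeta(H)+m^\circ(H)-\mu$, Lemma 3 gives

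$$\xi-\xi^\circ\to0\quad\text{in probability}. \tag{14}$$

So the observer, which knows $\xi^\circ$, has recovered the noise $\xi$. We show that it cannot have done so.

Let $W'$ be the part of the sum $W(1)$ that comes from the clients $i$ with $(i,0)\notin\mathcal K$. Let $X$ be the complex conjugate of $\omega(W')$. Since $\sigma_0^2=1/N$, (11) gives $\mathbb E|W(1)-W'|^2\le C\varepsilon$. By (9), $\mathbb E|\omega(W(1))|^2=s_\omega^2+O(\sqrt\delta)$. The later noises are centered given the past and the polls. Therefore, by Lemma 2,

$$\mathbb E[\xi X]=\lambda^{-1}\mathbb E|X|^2\to\lambda^{-1}s_\omega^2\ne0. \tag{15}$$

Let $[\,\cdot\,]_K$ be the projection onto the complex disk of radius $K$. The fourth moment of $\xi$ is bounded, so $\mathbb E[\xi X]$ differs from $\mathbb E\big[[\xi]_KX\big]$ by at most $C/K$. By (14), we may replace $[\xi]_K$ by $[\xi^\circ]_K$ with an error that tends to zero. By Lemma 4 and the Cauchy–Schwarz inequality, we may then replace $\mathbb P$ by $\tilde{\mathbb P}$, because $X$ has the same bounded second moment under both laws. Hence

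$$\limsup\big|\mathbb E[\xi X]-\tilde{\mathbb E}\big[[\xi^\circ]_KX\big]\big|\le C/K. \tag{16}$$

Let $\mathcal O$ consist of $\mathcal H$, the polls, and the slot-$0$ outcomes indexed by $\mathcal K$. Under $\tilde{\mathbb P}$, each later outcome indexed by $(i,s)\in\mathcal K$ is drawn with mean $p(u_i(s),I^\circ(s))$. By (10), this mean depends only on $\mathcal O$ and on earlier outcomes indexed by $\mathcal K$.

Given $\mathcal O$, the observer's data are therefore independent of the remaining slot-$0$ outcomes. In particular $\xi^\circ$ is conditionally independent of $X$, and $X$ has conditional mean zero. So $\tilde{\mathbb E}\big[[\xi^\circ]_KX\big]=0$. For large $K$, (16) now contradicts (15). ∎

**Remark 1.** Suppose each client also measures $I(t)$ in independent Gaussian noise of fixed variance, and these measurements are shared with the same delays. Such a measurement satisfies the bound in (3). The proof applies unchanged if it is counted as part of the outcome.

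**Remark 2.** The formulation of [1] constrains the average power instead of pricing it. A policy whose average power per client is at most $I^\star$ has QoE cost at least $J-\lambda_eI^\star$. So Theorem 1 also bounds its excess over the nominal QoE cost $J^\star-\lambda_eI^\star$.

## VI. Policies That Approach the Bound

### A. Epochs and virtual buffers

All our policies run in identical epochs. An epoch begins with $B$ idle slots, which empty every buffer. Each client then draws a *virtual* level from $\mu$, independently of the others, using the shared seed.

For the next $M$ slots, a client at virtual level $\ell$ uses resolution $r^\star_\ell$ and power $(1+a_n(t))e^\star_\ell$. It updates the virtual level according to its actual outcome. The corrections $a_n(t)$ are clipped to $[-\bar a,\bar a]$, where $\bar a\in(0,1)$ is small enough to keep all powers below $\bar e$.

In this section $\ell_n$, $m$ and $z$ refer to the virtual levels, time $0$ is the moment they are drawn, and $W(0)=\sqrt N\,z(0)$.

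**Lemma 5.** *Such a policy has loss*

$$L\le\frac CM+\frac CM\sum_{t<M}\mathbb E\big[|z(t)|^2+\operatorname{avg}_na_n(t)^2\big].$$

*Proof.* Transmitting to a full buffer only adds cost, so (R1) forces $e^\star_\ell=0$ at full levels. The real level starts at or below the virtual one. Every delivered packet is therefore accepted by both buffers, and this order persists.

The gap between the two levels is at most $B$ and never increases. It falls by one in each slot where only the real buffer is empty. So the real client has at most $B$ additional outage slots and $B+1$ additional outage periods per epoch. Its other costs in these $M$ slots are the same as the virtual ones, and the idle slots cost at most $C$.

Now apply (5) to the virtual system. Where $\gamma^\star_\ell=0$, the residual $\Delta$ is zero. Elsewhere $\gamma^\star_\ell$ is an interior minimum, so

$$\Delta\le C(\gamma_n-\gamma^\star_\ell)^2\le C(a_n^2+x^2).$$

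The terms involving $\phi$ add at most $Cx^2$. Finally, $x^2\le C(|z|^2+\operatorname{avg}_na_n^2)$. ∎

The following baseline uses only standard mean-field estimates.

**Proposition 1.** *In a regular model, the silent structure has loss $O(1/\log N)$. If $\rho<1$, it has loss $O(1/N)$.*

*Proof.* Take $a_n\equiv0$. By (4), $|z(t+1)|\le C|z(t)|+|W(t+1)|/\sqrt N$, so $\mathbb E|z(t)|^2\le C^{t+1}/N$. Lemma 5 with $M=\lceil c\log N\rceil$ gives the first claim.

If $\rho<1$, take $M=N$ and use $z(t+1)=Az(t)+O(|z(t)|^2)+W(t+1)/\sqrt N$. Outside an event of probability $CNe^{-cN}$, all the $|W(t)|/\sqrt N$ are below a small constant. The recursion then contracts in a suitable norm, so $|z(t)|\le C\sum_{s\le t}\theta^{t-s}|W(s)|/\sqrt N$ for some $\theta<1$. Lemma 5 gives $L\le C/N$. ∎

### B. Control from a common forecast**Theorem 2.** *For every regular unstable model there is $c_0>0$ with the following property. If all delays are at most $\bar d$, and $\rho^{2\bar d}\le c_0N/\log^3N$, then*

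$$L_N(d)\le C\rho^{2\bar d}/N.$$

*Proof.* Take $M=N$, and let all clients use the same correction $a$. The mean of the next distribution is then a twice continuously differentiable function $\Phi(m,a)$. Its derivative in $m$ at $(\mu,0)$ is $A$.

For $m$ near $\mu$, define $a(m)$ by

$$1+a(m)=\frac{\nu}{\nu+I^\star-\langle e^\star,m\rangle}.$$

This correction gives every client exactly the SINR $\gamma^\star_\ell$, so $\Phi(m,a(m))=Pm$. Extend $a(\cdot)$ to a Lipschitz function with values in $[-\bar a,\bar a]$.

At time $t$ every client knows $m(t')$, where $t'=\max(t-\bar d,0)$, and it knows the corrections used since then. It iterates $\Phi$ from time $t'$ with those corrections to obtain a forecast $\hat m(t)$. It then uses $a(t)=a(\hat m(t))$. All clients obtain the same value.

Put

$$w(t)=N^{-1/2}\sum_{j=0}^{\min(\bar d,t)}\rho^j|W(t-j)|.$$

With probability at least $1-1/N$, we have $|W(t)|\le C\sqrt{\log N}$ throughout the epoch. On this event $w(t)\le\bar w:=C\rho^{\bar d}\sqrt{\log N/N}$. Since $\bar d\le C\log N$, we have $(\bar d+1)\bar w\le C\sqrt{c_0}$.

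We claim that on this event, for some $\theta<1$ and constants $C_1,C_2$,

$$|m(t)-\hat m(t)|\le C_1w(t),\qquad |z(t)|+|a(t)|\le C_2\sum_{s\le t}\theta^{t-s}w(s). \tag{17}$$

Assume (17) before time $t$. In the norm $\|y\|=\sup_j\rho^{-j}|A^jy|$ we have $\|Ay\|\le\rho\|y\|$. Let $y(s)$, for $t'\le s\le t$, be the errors of the successive iterates that produce $\hat m(t)$. Then $y(t')=0$, and

$$\|y(s+1)\|\le\big[\rho+C(|z(s)|+|a(s)|+|y(s)|)\big]\|y(s)\|+C|W(s+1)|/\sqrt N .$$

As long as $|y(s)|\le C_1\bar w$, the bracket is at most $\rho(1+1/(\bar d+1))$, provided $c_0$ is small. Over at most $\bar d$ steps the extra factors multiply to less than $3$. Induction on $s$ therefore gives $|y(s)|\le C_1w(s)$, with $C_1$ independent of $c_0$ and $C_2$. This is the first bound in (17).

For $s<t$, the state $m(s)$ is near $\mu$, so

$$z(s+1)=Pz(s)+O\big(|m(s)-\hat m(s)|\big)+W(s+1)/\sqrt N .$$

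Also $|a(t)|\le C(|z(t)|+|m(t)-\hat m(t)|)$. The stability of $P$ gives the second bound in (17), with $C_2$ independent of $c_0$.

Finally, $\mathbb Ew(t)^2\le C\rho^{2\bar d}/N$, and the exceptional event contributes at most $C/N$. Lemma 5 completes the proof. ∎

With $\bar d=0$, the theorem shows that the centralized optimum lies between $J^\star$ and $J^\star+O(1/N)$. In an unstable model, $L_N(d)$ is therefore the price of decentralization up to $O(1/N)$.

### C. Control from the outcomes of neighbors

**Theorem 3.** *For every regular unstable model there is $C_3$ with the following property. Suppose each client $n$ has at least $D\ge C_3\log N$ clients $i$ with $d(i,n)\le1$. Then*

$$L_N(d)\le C/D.$$

*Proof.* Take $M=N$. We first design a controller for the linearized system.

A common correction $a$ adds $I^\star a$ to the interference and multiplies each signal by $1+a$. The linearized dynamics are therefore

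$$z(t+1)=Az(t)-\nu\beta a(t).$$

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus at least $1$. By Lemma 2 and the Hautus test, the component $\Pi z$ can be steered to zero in $B$ slots.

This component is also a linear function of the numbers $\langle e^\star,A^jz\rangle$, $0\le j<B$. Indeed, their common kernel is $A$-invariant by the Cayley–Hamilton theorem. On that kernel $A=P$, so it lies in the kernel of $\Pi$.

Divide time into cycles of $2B+1$ slots.

- In the first $B$ slots, use $a=0$ and measure $x=\langle e^\star,z\rangle$.
- In the next slot, use $a=0$ and wait for the neighbors' outcomes.
- In the last $B$ slots, use corrections that are linear in the initial value of $\Pi z$, and hence in the measurements, chosen so that $\Pi z=0$ at the end of the cycle.

The resulting map $\Lambda$ from one cycle to the next has range in $\ker\Pi$, where it equals $A^{2B+1}$. Its spectral radius is therefore less than $1$.

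Client $n$ fixes a set $\mathcal N_n$ of $D$ clients with delay at most $1$. It runs this controller with each measurement $x(t)$ replaced by

$$\hat x_n(t)=\frac{\sum_{i\in\mathcal N_n}\big(p^\star_{\ell_i(t)}-Y_i(t)\big)}{\max\big\{\sum_{i\in\mathcal N_n}\kappa_{\ell_i(t)},\ D\langle\kappa,\mu\rangle/2\big\}} .$$

To measure the noise, let $\mathcal N_0$ be the whole population. For $0\le n\le N$ put

$$w_n(t+1)=\frac1{|\mathcal N_n|}\sum_\ell\Big|\sum_{i\in\mathcal N_n:\ \ell_i(t)=\ell}\big(Y_i(t)-p(u_i(t),I(t))\big)\Big| .$$

Let $z_n(t)$ be the empirical distribution of levels on $\mathcal N_n$ minus $\mu$, and put $w_n(0)=|z_n(0)|$. Then $\mathbb Ew_n(t)^2\le C/D$. For a fixed small $\eta>0$ and large $C_3$, Hoeffding's inequality shows that all these quantities are at most $\eta$ throughout the epoch, with probability at least $1-1/N$. Work on this event.

Suppose that, so far, no correction has been clipped and the first term has attained the maximum in every denominator. In a measuring slot,

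$$p(u_i,I)=p^\star_{\ell_i}-\kappa_{\ell_i}x+O(x^2),$$

so $\hat x_n(t)=x(t)+O(x(t)^2+w_n(t+1))$.

Consider a cycle that starts from $z$. Let $\bar w_n$ be the sum of the $w_n$ over the cycle, and let $\bar w=\bar w_0+\operatorname{avg}_{n\ge1}\bar w_n$. In each slot, the correction of client $n$ differs from the correction $a$ of the noiseless linear controller by $O(|z|^2+\bar w_0+\bar w_n)$. By (4), unequal corrections change the next distribution by $O(\operatorname{avg}_n|a_n-a|)$. The cycle therefore ends at

$$\Lambda z+O(|z|^2+\bar w). \tag{18}$$

For small $\eta$, (18) contracts in a suitable norm. It keeps $z$, $x$ and all corrections within $C\eta$, with $C$ independent of $\eta$. Moreover,

$$z_n(t+1)=Pz_n(t)+O\big(|x(t)|+\max_i|a_i(t)|+w_n(t+1)\big),$$

so $|z_n|\le C\eta$ as well. By induction on time, the two suppositions never fail when $\eta$ is small.

By (18), $|z|$ is bounded by a geometrically weighted sum of $w_0(0)$ and the past values of $\bar w$. Together with the bound on the corrections, this gives $\mathbb E[|z(t)|^2+\operatorname{avg}_na_n(t)^2]\le C/D+C/N$, where the last term covers the exceptional event. Since $D\le N$, Lemma 5 completes the proof. ∎

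## VII. The Degree Threshold

Let $L_N^{(k)}$ be the least loss over all policies and all directed graphs in which each client has at most $k$ incoming edges. The delays are the hop distances. In this section, constants may also depend on $k$.

**Theorem 4.** *Fix a regular unstable model and an integer $k\ge1$. For all large $N$, the following hold.*

*(i) If $k>\rho^2$, then*

$$c\,N^{-1+2\log\rho/\log k}\le L_N^{(k)}\le C\,N^{-1+2\log\rho/\log k}.$$

*(ii) If $k\le\rho^2$, then $c/\log^3N\le L_N^{(k)}\le C/\log N$. When $k<\rho^2$, the lower bound improves to $c/\log^2N$.*

*Proof.* At most $k^j$ clients are at distance $j$ from a given client, so $F(t)\le\sum_{j\le t}(k/\rho^2)^j$.

(i) Take $H=\lfloor\log_kN\rfloor$. The sums are geometric, so

$$\Big(\sum_{t\le H}\sqrt{F(t)}\Big)^2\le C(k/\rho^2)^H\le CN\rho^{-2H}.$$

Theorem 1 gives $L_N^{(k)}+1/N\ge c\rho^{2H}/N$. Since $\rho^{2H}\ge\rho^{-2}N^{2\log\rho/\log k}\to\infty$, the lower bound follows.

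For the upper bound, use the generalized de Bruijn graph (compare [22]). Number the clients modulo $N$, and draw an edge from $i$ to $ki+j$ for $0\le j<k$. The numbers $ki+j$ run through $0,\dots,kN-1$, so each client has $k$ incoming edges, counted with multiplicity.

In $s$ hops, client $i$ reaches $k^si+j$ for every $0\le j<k^s$. All delays are therefore at most $\bar d=\lceil\log_kN\rceil$. Since $k>\rho^2$, the quantity $\rho^{2\bar d}\le\rho^2N^{2\log\rho/\log k}$ satisfies the hypothesis of Theorem 2 for large $N$.

(ii) Take $H=\lceil\log N/(2\log\rho)\rceil$, so that $\rho^{2H}\ge N$. We have $F(t)\le t+1$, and $F(t)\le C$ if $k<\rho^2$. Theorem 1 gives both lower bounds. The upper bound is Proposition 1. ∎

**Remark 3.** The graph need not be designed. A random undirected $(k+1)$-regular graph, $k\ge2$, has diameter at most $\log_kN+\log_k\log N+O(1)$ with probability tending to one [23]. It has at most $(k+1)k^{j-1}$ clients at distance $j$ from any client. When $k>\rho^2$, the same proof gives it the loss in (i) up to a power of $\log N$.

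**Corollary 1 (Delayed announcements).** *In a regular unstable model, let $d(i,n)=\bar d\ge1$ for all $i\ne n$. If $\rho^{2\bar d}\le c_0N/\log^3N$, then*

$$L_N(d)+1/N=\Theta(\rho^{2\bar d}/N).$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take $H=\bar d-1$ in Theorem 1. Then $F(t)=1$ for $t\le H$, and $\bar d^{\,-2}\ge c/\log^2N\ge c\rho^{2\bar d}/N$. ∎

**Corollary 2 (Planar networks).** *In a regular unstable model, suppose each client has at least $D\ge C_3\log N$ clients within delay $1$, and at most $C'Dj^2$ within delay $j$ for every $j\ge1$. Then, with $c$ depending also on $C'$,*

$$\frac c{D\log^2N}-\frac1N\le L_N(d)\le\frac CD .$$

*Proof.* Here $F(t)\le1+C'D\sum_{j\ge1}j^2\rho^{-2j}$ for all $t$. Apply Theorem 1 with $H=\lceil\log N/(2\log\rho)\rceil$, and apply Theorem 3. ∎

## VIII. A Family of Unstable Optima

**Proposition 2.** *There are regular unstable models with $B=3$, $T=2$, two resolutions, and arbitrarily large $\rho$.*

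*Proof.* Fix a small $\epsilon>0$. We first specify the single-client solution, measuring SINR by its cost $y=\tau\gamma$. Put

$$w_1=\epsilon,\qquad w_2=2\epsilon^2,\qquad D_1=2-w_1+w_2,\qquad D_2=D_1-w_1 .$$

Let $\lambda_o=0$. Give the fine resolution the cost $\lambda_1=0$, and the coarse resolution the cost $\lambda_2=D_2-\epsilon$. Take

$$g=1-w_1,\qquad (h(0),h(1),h(2),h(3))=(D_1,\ D_1-1,\ 0,\ -g).$$

Write $p_r(\gamma)=Q_r(\tau\gamma)$. Substitution gives

$$\Delta(\ell,r,\gamma)=w_\ell+y-Q_r(y)(D_\ell-\lambda_r),$$

where $(w_0,D_0)=(w_1,D_1)$ and $(w_3,D_3)=(0,0)$.

At level $3$, idling is the unique optimum. At the other levels, $\Delta\ge0$ says that $Q_r$ lies below the lines $(w_\ell+y)/(D_\ell-\lambda_r)$, $\ell=1,2$. We choose one point of contact for each resolution.

- The curve $Q_1$ touches its level-$1$ line at height $1-\epsilon$, that is, at $y_1=(1-\epsilon)D_1-w_1$. Its level-$2$ line is strictly higher there, because $w_2>\epsilon w_1$.
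- The curve $Q_2$ touches its level-$2$ line at height $1-3\epsilon$, that is, at $y_2=\epsilon-5\epsilon^2$. Its level-$1$ line is strictly higher there, because $w_2<3\epsilon w_1$.

All four lines are increasing and positive at $y=0$. The lines for $r=2$ lie above the corresponding lines for $r=1$. We can therefore choose smooth increasing functions $Q_1\le Q_2<1$, with $Q_r(0)=0$ and $Q_r'(0)>0$, that meet their lines only at the chosen points and have negative second derivatives there. Then (3) and (R1) hold. The optimal client requests a fine packet at SINR $y_1/\tau$ at levels $0$ and $1$, and a coarse packet at SINR $y_2/\tau$ at level $2$.

The resulting chain is irreducible and has a loop at $0$, so (R2) holds. Its stationary law satisfies

$$\mu_0+\mu_1=\frac{3\epsilon}{1-\epsilon}\,\mu_2,\qquad \mu_3=(1-3\epsilon)\mu_2 .$$

Set $\nu=1$, $\tau=2[(\mu_0+\mu_1)y_1+\mu_2y_2]$ and $\lambda_e=\tau/4$, and take $\bar e>2y_1/\tau$. Then $\Gamma^\star=1/2$, and (R3) holds.

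The map $A$ annihilates $\mathbf 1_0-\mathbf 1_1$. On the quotient, in the coordinates $(z_0+z_1,\ z_2)$, its matrix is

$$\begin{pmatrix}\epsilon&3\epsilon\\-\epsilon&-1\end{pmatrix}+\frac1\tau\begin{pmatrix}k_1+k_2\\-k_1\end{pmatrix}\begin{pmatrix}y_1&y_2\end{pmatrix},\qquad k_1=\frac{(\mu_0+\mu_1)y_1}{D_1},\quad k_2=\frac{\mu_2y_2}{\epsilon}.$$

As $\epsilon\to0$, we have $\mu_2\to1/2$, $y_1\to2$, $y_2\sim\epsilon$, $\tau\sim7\epsilon$, $k_1\sim3\epsilon/2$ and $k_2\to1/2$. The upper left entry is asymptotic to $1/(7\epsilon)$, and the other three entries stay bounded. Hence $A$ has a simple dominant eigenvalue $\rho\sim1/(7\epsilon)$. ∎

The mechanism is a power race. A rise in interference destroys low-power packets. The affected clients drop to level $1$, where it is optimal to use a far higher power, and the interference rises further. By Theorem 4, for every fixed $k$ there is a four-level streaming model in which no network of in-degree $k$ achieves a polynomially small loss.

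## IX. Concluding Remarks

In regular models, interference leaves the price-based solution of [1] intact as a description of the optimal operating point. What it changes is the information needed to stay there. A stable optimum needs no communication. At an unstable optimum with simple leading eigenvalues, a polynomially small loss is possible with $k$ peers per client exactly when $k>\rho^2$, and we have found the optimal order of the loss in that case.

We have not shown that Theorem 1 is tight for every information structure, and logarithmic gaps remain below the threshold and in planar networks. The analysis also leaves out heterogeneous clients, finite sets of power levels, and optima that randomize. The last case seems the most interesting. A client that is indifferent between two actions can base its choice on past outcomes, and so may supply some stabilizing feedback at no cost.
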